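# A Dichotomy for Sparse Mixture Regressions with Unknown Non-Gaussian Covariates, under a Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Summary:** We ask which heterogeneous regressions can be screened and fitted in polynomial time, with the sample size of a single sparse regression, when the covariates have an unknown, dependent and non-Gaussian law. Consider a fixed number of separated components whose errors are a common law plus Gaussian noise of component-specific variance. Let the $p$ covariates be sub-Gaussian with bounded low-dimensional densities, and let $s$ of them be active. Suppose that each component outweighs or equals all later ones together, that later components are at least as noisy, and that the last two differ in weight or variance. Then alternating screening and clustering attains the rate $(s\log p/n)^{1/2}$ whenever this rate tends to zero, with no starting value. In every other case, polynomial-time procedures need $s^{2-o(1)}$ observations for some design, assuming the $k$-part bipartite planted clique conjecture. The result rests on a criterion valid for any Lipschitz multiple-index model with $\ell_1$-bounded coefficients, under moment conditions alone. Under the same conjecture, the only obstacle is an index law that affects the response but has a constant inverse regression.

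**Key words:** Computational lower bounds, heterogeneity, inverse regression, mixture regression models, non-Gaussian covariates, variable screening.

## 1. Introduction

Mixtures of sparse regressions describe data pooled from sub-populations that respond differently to the same covariates. They are usually fitted by penalized likelihood (Städler et al., 2010; Khalili et al., 2011), which is non-convex and expensive in high dimensions. Zhang (2017) proposed screening the covariates first by univariate mixture regressions. He observed that non-Gaussian covariates make the marginal models heterogeneous even when the full model is not. His sure screening theorem assumes that the active covariates are separated from the others by a marginal Kullback–Leibler discrepancy. This leaves open the underlying question: for which mixtures can any fast procedure find the relevant covariates when the covariate law is unknown?

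The sharpest existing answers concern Gaussian covariates. For two components, penalized EM algorithms attain nearly the rate $(s\log p/n)^{1/2}$ if they start near the truth (Zhang et al., 2020; Wang et al., 2023). For the symmetric two-component mixture, there is strong evidence that efficient procedures need about $s^2$ observations (Fan et al., 2018; Brennan and Bresler, 2020). Arpino and Venkataramanan (2023) showed that correlation screening avoids this barrier for two components outside a narrow symmetric regime. For Gaussian multiple-index models, Troiani et al. (2024) and Damian et al. (2025) described what can be learned by repeated inverse regression.

With Gaussian covariates, regressing a transformed response on the covariates gives a vector in the span of the true coefficients. This is a consequence of the linearity condition of Li (1991), and it generally fails for the non-Gaussian covariates that motivated Zhang (2017).

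Here we answer the question without that condition. Call a law of the indices *hiding* if the indices affect the response while their conditional mean given the response is constant. Such laws have long been known to defeat sliced inverse regression (Cook and Weisberg, 1991). We show that they are the only obstacle and that, under a planted clique conjecture, they obstruct every polynomial-time procedure. There are three parts.

1. Take any Lipschitz multiple-index model whose coefficient vectors have $\ell_1$ norm at most $L$, with bounded second moments for the covariates and bounded $q$th moments for the indices, $q>6$. If there is no hiding law, $n\gg L^2\log p$ observations suffice in polynomial time. If there is one, $L^{4q/(q+6)-o(1)}$ are needed under the conjecture (Theorems 1 and 2).
2. In a mixture whose errors have all moments, a hiding law exists whenever some proportion is less than the sum of those ranked below it. Giving the components different error shapes does not remove it (Theorem 3).
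3. For errors consisting of a common law plus Gaussian noise, we classify all proportions and variances, including the boundary cases. In the tractable case we obtain the Lasso rate for sub-Gaussian designs with bounded low-dimensional densities (Theorem 4).

Several tools come from earlier work. The partition refinement behind Theorem 1 is that of correlation boosting (Kalai, 2004) and multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Globus-Harris et al. (2023) characterized when multicalibration yields the true regression function. Their converse concerns that method, whereas ours concerns all polynomial-time procedures. Our reduction uses the Gaussianization of Ma and Wu (2015) and Brennan et al. (2018), with a random-matrix form of the rotations of Brennan and Bresler (2020). Removing a dominant component by robust regression appears in Zilber and Nadler (2023), and our last step is iterative hard thresholding (Jain et al., 2014).

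Section 2 describes the procedure and Section 3 states the results. Examples and a discussion follow in Sections 4 and 5. All proofs are in the Appendices.

## 2. Methodology

Let $(y_i,\mathbf x_i)$, $1\le i\le n$, be independent copies of $(y,\mathbf x)\in\mathbb R\times\mathbb R^p$, $p\ge3$, with

$$P(y\le t\mid \mathbf x)=F(t\mid \mathbf z),\qquad \mathbf z=(\boldsymbol\beta_1^T\mathbf x,\dots,\boldsymbol\beta_K^T\mathbf x)^T. \tag{2.1}$$

The integer $K$ and the link $F$ are fixed. A mixture regression with proportions $\pi_k>0$ and error distribution functions $G_k$ is the case

$$F(t\mid\mathbf z)=\sum_{k=1}^K\pi_kG_k(t-z_k). \tag{2.2}$$

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. The characteristic function of $G$ is $\widehat G$. The constants $c,C>0$ may change from line to line and never depend on $n$, $p$, $s$ or $L$.

### 2.1 *Alternating screening and clustering*

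Suppose that $Ex_j^2\le1$ and $|\boldsymbol\beta_k|_1\le L$, where $L\ge1$. Put

$$\delta_n=L(\log p/n)^{1/2}.$$

Let $\tilde{\mathbf x}$ be $\mathbf x$ with each coordinate clipped to $[-T,T]$, where $T=(n/\log p)^{1/2}$. Enumerate the rationals as $t_1,t_2,\dots$ and let $g_u=1\{y\le t_u\}$. Let $H$ be Huber's function, equal to $v^2/2$ for $|v|\le1$ and to $|v|-1/2$ otherwise.

The procedure has a tuning integer $N$. It builds partitions $\mathcal P_0,\dots,\mathcal P_{N^2}$ of the covariate space, starting from the trivial partition. The cells are clusters of covariate values, not mixture components. Split the sample into $N^2+1$ equal batches and use a new batch in each round.

*Screening step.* For each current cell $A$ and each $u\le N$, let $\hat g_{uA}$ be the batch mean of $g_u$ in $A$, or zero if $A$ contains no observation. Find $\hat{\mathbf w}_{uA}$ maximizing, to within $\delta_n$, the batch average of

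$$1_A(\mathbf x)\{(g_u-\hat g_{uA})\mathbf w^T\tilde{\mathbf x}-H(\mathbf w^T\tilde{\mathbf x})\}\quad\text{over }|\mathbf w|_1\le L. \tag{2.3}$$

The Frank–Wolfe algorithm solves this concave problem in polynomial time. Each of its iterations is a marginal screening within $A$: it selects the covariate with the largest absolute inner product with the current residual.

*Clustering step.* Clip each score $\hat{\mathbf w}_{uA}^T\tilde{\mathbf x}$ to $[-1,1]$ and round it to the nearest multiple of $1/N$. Split $A$ according to the $N$ rounded scores.

Finally, let $\hat F(\cdot\mid\mathbf x)$ be the empirical distribution function of the responses from the last batch in the cell containing $\mathbf x$. It is arbitrary if there are none. There are at most $(2N+1)^{N^3}$ cells. The procedure uses neither the link nor the covariate law.

### 2.2 *Fitting the mixture*

Now let (2.2) hold with at most $s$ active covariates. Take $L=C\sqrt s$, rescaling $\mathbf x$ by a constant if needed. Fix a small $\epsilon>0$ and a frequency $t\ne0$ at which no $\widehat G_k$ vanishes. Each step below uses a separate quarter of the sample.

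*Step 1.* Compute the final partition of Section 2.1.

*Step 2.* For each function $f$ that is constant on cells and has values in $\epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon]$, minimize $\sum_i|f(\mathbf x_i)-\mathbf w^T\mathbf x_i|$ over $|\mathbf w|_1\le L$. Keep the $s$ entries of largest magnitude. This gives a list of candidate vectors of bounded length.

*Step 3.* For $\theta=(a_k,\mathbf b_k)_{k\le K}\in(\mathbb C\times\mathbb R^p)^K$, define

$$m_\theta(\mathbf x)=\sum_k a_ke^{\mathrm it\mathbf b_k^T\mathbf x},\qquad \ell(\theta)=|e^{\mathrm ity}-m_\theta(\mathbf x)|^2 .$$

Let $\theta^{(0)}$ minimize the average of $\ell$ over $a_k\in\epsilon(\mathbb Z+\mathrm i\mathbb Z)$ with $|a_k|\le2$, and over listed vectors $\mathbf b_k$ with $|\mathbf b_k|\le2\kappa$. Here $\kappa$ is the constant in Condition (C3) below.

*Step 4.* With $R_n$ the average of $\ell$ on the last quarter, iterate

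$$\theta^{(r+1)}=\mathcal T\{\theta^{(r)}-\tau\nabla R_n(\theta^{(r)})\}$$

for $C\log n$ steps, with a small constant $\tau$. The map $\mathcal T$ leaves the $a_k$ unchanged and keeps the $s'=Cs$ entries of $(\mathbf b_1,\dots,\mathbf b_K)$ of largest magnitude.

The final vectors are the estimates $\hat{\boldsymbol\beta}_k$. The union $\hat J$ of their supports is the screened set.

## 3. Theory

**Definition.** Let $\mu$ be a law on $\mathbb R^K$ with finite mean. Draw $\mathbf z$ from $\mu$ and then $y$ from $F(\cdot\mid\mathbf z)$. We call $\mu$ *blind* if $E(\mathbf z\mid y)=E\mathbf z$ almost surely. A blind law is *hiding* if $F(\cdot\mid\mathbf z)$ is not the same for $\mu$-almost all $\mathbf z$.

Whether a hiding law exists is a property of the link alone. We assume the following throughout.

(C1): The map $\mathbf z\mapsto F(\cdot\mid\mathbf z)$ is Lipschitz in total variation.

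For (2.2), this holds when the errors have densities of bounded variation, as exponential power errors do.

For $q>6$ and $M\ge1$, let $\mathcal D_q(L,M)$ be the set of all models (2.1) with the given link and

$$Ex_j^2\le1\ \ (j\le p),\qquad |\boldsymbol\beta_k|_1\le L\ \ (k\le K),\qquad E|\mathbf z|^q\le M.$$

Nothing else is assumed about the covariates. The risk of an estimator is

$$\mathcal R(\hat F)=E\sup_t|\hat F(t\mid\mathbf x)-F(t\mid\mathbf z)|,$$

where $\mathbf x$ is a new observation.

**Theorem 1.** *Assume (C1), and suppose that no hiding law has a finite $q$th moment. Then the estimator of Section 2.1 satisfies*

$$\sup_{\mathcal D_q(L,M)}\mathcal R(\hat F)\le\epsilon_N+C_N\,L(\log p/n)^{1/2}.$$

*Here $C_N\le\exp(CN^4)$, and the sequence $\epsilon_N\to0$ depends only on $F$, $q$ and $M$. In particular, if $L^2\log p/n\to0$ and $N\to\infty$ slowly enough, the estimator is uniformly consistent and runs in polynomial time.*

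The converse uses the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). Consider a binary matrix with $p_0$ columns, whose rows are divided into $b$ known blocks of size $m$. Under the null hypothesis, the entries are independent fair bits. Under the alternative, choose one row uniformly from each block and a set $S$ of $s_0$ columns uniformly. The entries where these rows and columns meet are set to one.

(PC): If $b=o(m)$, $s_0=o(\sqrt{p_0})$, and $bm$ and $p_0$ are polynomially related, then no polynomial-time test has both error probabilities tending to zero.

As usual in such reductions, we allow real arithmetic. Our tests also draw from fixed distributions, independently of the matrix. If these distributions have no efficient sampler, (PC) is to be read in its non-uniform form, with the draws supplied as advice. A polynomial-time estimator must allow $\hat F(t\mid\mathbf x)$ to be evaluated in polynomial time.

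**Theorem 2.** *Assume (C1) and (PC), and suppose that some hiding law has a finite $q$th moment. Then there is an $M$ with the following property. For every $\epsilon\in(0,1)$, if*

$$n=\lfloor L^{4q/(q+6)-\epsilon}\rfloor,\qquad p=\lceil L^{50}\rceil,$$

*then no polynomial-time estimator has $\sup_{\mathcal D_q(L,M)}\mathcal R(\hat F)\to0$ as $L\to\infty$. This holds even if the link is known.*

Since $4q/(q+6)>2$, Theorems 1 and 2 give, under (PC), a necessary and sufficient condition for efficient estimation from $n\gg L^2\log p$ observations. We next examine this condition for mixtures.

**Theorem 3.** *Consider (2.2) with $\pi_1\ge\dots\ge\pi_K$.*

*(a) Suppose that $\pi_j<\sum_{k>j}\pi_k$ for some $j$ and that the errors have moments of all orders. Then for every $q$ there is a hiding law with a finite $q$th moment.*

*(b) Suppose that $\pi_j>\sum_{k>j}\pi_k$ for all $j$, that $G_j$ is a convolution factor of $G_k$ whenever $j<k$, and that each $\widehat G_j$ is non-zero on a dense set. Then every blind law is a point mass.*

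The classes $\mathcal D_q(L,M)$ decrease as $q$ increases. Hence in case (a), Theorem 2 holds with $n=\lfloor L^{4-\epsilon}\rfloor$, for an $M$ depending on $\epsilon$.

For the exact classification, let $K\ge2$ and

$$G_k=G*N(0,\sigma_k^2),\qquad\sigma_k>0, \tag{3.1}$$

where $\widehat G$ is non-zero on a dense set. Thus $G$ may be any exponential power law. A point mass at zero gives the usual Gaussian mixture regression. Let $\mathcal S(s,\kappa)$ be the set of models with the given $\pi_k$, $\sigma_k$ and $G$ that satisfy two conditions.

(C2): For every unit vector $\mathbf w$, the variable $\mathbf w^T\mathbf x$ has sub-Gaussian norm at most $\kappa$. Every orthogonal projection of $\mathbf x$ onto a subspace of dimension at most $2K$ has a density bounded by $\kappa$.

(C3): At most $s$ covariates are active, $|\boldsymbol\beta_k|\le\kappa$, and $|\boldsymbol\beta_k-\boldsymbol\beta_l|\ge1/\kappa$ for $k\ne l$.

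For suitable $\kappa$, Condition (C2) holds for any sub-Gaussian vector plus independent isotropic Gaussian noise. It allows skewness, dependence and group structure.

We call the mixture *ordered* if its components can be labelled so that

$$\pi_j\ge\sum_{k>j}\pi_k\ \ (j<K),\qquad \sigma_1\le\dots\le\sigma_K,\qquad(\pi_{K-1},\sigma_{K-1})\ne(\pi_K,\sigma_K). \tag{3.2}$$

**Theorem 4.** *Consider (2.2) with errors (3.1).*

*(a) Suppose that the mixture is ordered. For every $\kappa$, the tuning constants of Section 2.2 can be fixed so that the procedure runs in polynomial time and the following holds. If $s\log p/n\to0$, then, uniformly over $\mathcal S(s,\kappa)$ and up to relabelling,*

$$\max_k|\hat{\boldsymbol\beta}_k-\boldsymbol\beta_k|=O_p\{(s\log p/n)^{1/2}\}.$$

*Moreover, $|\hat J|\le Cs$ and $\sum_k\sum_{j\notin\hat J}\beta_{kj}^2=O_p(s\log p/n)$.*

*(b) Suppose that the mixture is not ordered and that (PC) holds. Then there are $\kappa,c>0$ with the following property. For every $\epsilon\in(0,1)$, with $n=\lfloor s^{2-\epsilon}\rfloor$ and $p=s^3$, no polynomial-time procedure returns a set $\hat J$ satisfying*

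$$|\hat J|\le n,\qquad\sum_k\sum_{j\notin\hat J}\beta_{kj}^2<c$$

*with probability tending to one uniformly over $\mathcal S(s,\kappa)$. In particular, no polynomial-time estimator of the coefficients is uniformly consistent.*

Part (a) is unconditional. It gives the rate of the Lasso in a single regression, and it requires no marginal signal condition and no large signal-to-noise ratio. It implies sure screening of all covariates whose largest coefficient is of greater order than $(s\log p/n)^{1/2}$.

## 4. Examples

*Two Gaussian components.* If the proportions differ, the mixture is ordered exactly when the rarer component is at least as noisy as the commoner one. If the proportions are equal, it is ordered exactly when the variances differ. So a 90%–10% mixture can be intractable in the sense of Theorem 4(b), while a 50%–50% mixture can be tractable for every design satisfying (C2).

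*A common error law.* The proportions $(0.6,0.3,0.1)$ and $(0.5,0.3,0.2)$ are ordered. The proportions $(0.4,0.35,0.25)$ and $(0.6,0.2,0.2)$ are not.

*Different error shapes.* With Gaussian covariates, Stein's identity isolates each $\boldsymbol\beta_k$ as soon as the $K$ marginal response laws are linearly independent. Theorem 3(a) shows that this benefit does not extend to general covariates. The proportions $(0.4,0.35,0.25)$ admit a hiding law for any three exponential power errors.

*Laplace errors.* A centred Laplace law is a convolution factor of any wider one. Theorem 3(b) therefore covers Laplace mixtures with strictly dominant proportions and non-decreasing scales.

## 5. Discussion and Conclusion

Under (PC), the conclusion is as follows. If any polynomial-time method is uniformly consistent over all the classes $\mathcal D_q(L,M)$ whenever $n\gg L^2\log p$, then so is marginal screening alternated with clustering. For mixtures with errors (3.1), tractability over the sparse classes $\mathcal S(s,\kappa)$ is decided by the inequalities (3.2).

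The results have limits. The link and $K$ are fixed. The constants come from compactness and may be very large, so the procedure establishes what is achievable and is not proposed for routine use. The lower bounds are conditional on (PC) and concern the worst design in the class. We do not determine the exact sample exponent on the hard side. For errors of different shapes, Theorem 3 leaves some cases undecided, although Theorems 1 and 2 reduce them to a question about laws on $\mathbb R^K$. Covariates of infinite variance are not covered.

## Appendix A. Proof of Theorem 1

We use three standard bounds. Here $P_n$ is the empirical mean of $n$ independent observations and the $\varepsilon$'s are independent random signs.

(T1) If $\phi(\cdot\,;y,\mathbf x)$ is $\lambda$-Lipschitz and vanishes at zero, then

$$E\sup_{|\mathbf w|_1\le L}|(P_n-P)\phi(\mathbf w^T\mathbf x;y,\mathbf x)|\le4\lambda L\,E\max_j\Big|n^{-1}\sum_i\varepsilon_ix_{ij}\Big|.$$

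This follows from symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12). If $Ex_j^2\le1$ and $|x_j|\le T$, Bernstein's inequality bounds the last expectation by $C\{(\log p/n)^{1/2}+T\log p/n\}$. For sub-Gaussian coordinates it is at most $C(\log p/n)^{1/2}$.

(T2) Let $\{f_u\}$ be indexed by a bounded set whose log covering numbers at radius $r\le1$ are at most $D\log(e/r)$, where $D\ge1$. Suppose that $f_u$ and $(f_u-f_{u'})/|u-u'|$ have bounded sub-exponential norms. Then

$$E\sup_u|(P_n-P)f_u|\le C\{(D/n)^{1/2}+D/n\}.$$

This is chaining with Bernstein's inequality (Dirksen, 2015).

(T3) If $|a_{iv}|\le T$, the $m\times m$ matrix $(\varepsilon_{iv}a_{iv})$ has operator norm at most $C_qT\sqrt m$ in $L^q$ (Vershynin, 2018, Theorem 4.4.5).

Define the imbalance of a finite partition by

$$\Gamma_N(\mathcal P)=\max_{u\le N,\,k\le K}\ \sum_{A\in\mathcal P}P(A)\,|\mathrm{cov}(z_k,g_u\mid A)|.$$

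**Lemma 1.** *For every model in $\mathcal D_q(L,M)$, with probability at least $1-C_N\delta_n$, one of the partitions $\mathcal P_r$ satisfies $\Gamma_N(\mathcal P_r)^2\le6M/N$.*

*Proof.* We may assume that $C_N\delta_n<1$, and hence that $4\delta_n\le1/N$. Condition on the earlier batches, and fix a cell $A$ and $g=g_u$. Let $g_A=E(g\mid A)$, and let $V_A(\mathbf w)$ be the expectation of (2.3) with $g_A$ in place of $\hat g_{uA}$.

By (T1), the batch average with $g_A$ differs from $V_A$ by at most $C_N\delta_n$ in expected supremum. Replacing $g_A$ by $\hat g_{uA}$ changes the batch average by at most

$$L\,|\hat g_{uA}-g_A|\,P(A)^{1/2}+L\max_j|(P_{n_1}-P)1_A\tilde x_j|,$$

where $n_1$ is the batch size. If $n_A$ observations fall in $A$, then

$$P(A)E(\hat g_{uA}-g_A)^2\le2P(A)E(n_A+1)^{-1}\le2/n_1 .$$

So this change also has expectation at most $C_N\delta_n$. Sum over cells, thresholds and rounds, and apply Markov's inequality. With probability at least $1-C_N\delta_n$, in every round and for every $u$,

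$$\sum_AV_A(\hat{\mathbf w}_{uA})\ge\sum_A\max_{|\mathbf w|_1\le L}V_A(\mathbf w)-1/N. \tag{A.1}$$

Fix $k$ and put $\gamma=\sum_AP(A)|\mathrm{cov}(z_k,g\mid A)|$. Then $\gamma\le M$ and $Ez_k^2\le M$. In each cell take $\mathbf w=\pm(\gamma/M)\boldsymbol\beta_k$, with the sign of the covariance. We have $H(v)\le v^2/2$ and $E|\boldsymbol\beta_k^T(\mathbf x-\tilde{\mathbf x})|\le L/T=\delta_n$. Therefore

$$\sum_A\max_{\mathbf w}V_A(\mathbf w)\ge\gamma^2/(2M)-2\delta_n. \tag{A.2}$$

Let $\mathcal P$ and $\mathcal P'$ be the partitions before and after the round, and let $e=g-E(g\mid\mathcal P)$. As $|e|\le1$, clipping $v$ to $[-1,1]$ does not decrease $ev-H(v)$. Rounding then decreases it by at most $1/N$. The rounded score $U$ is $\mathcal P'$-measurable, so

$$\sum_AV_A(\hat{\mathbf w}_{uA})\le E(eU-U^2/2)+1/N\le\tfrac12E\{E(e\mid\mathcal P')^2\}+1/N. \tag{A.3}$$

The gain $E\{E(e\mid\mathcal P')^2\}$ equals $E\{E(g\mid\mathcal P')^2\}-E\{E(g\mid\mathcal P)^2\}$. The gains over all $N$ thresholds and $N^2$ rounds therefore sum to at most $N$. In some round, every gain is at most $1/N$. In that round, (A.1)–(A.3) give $\gamma^2/M\le5/N+4\delta_n\le6/N$ for all $u$ and $k$. ∎

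**Lemma 2.** *Take a sequence of models with the given link and $E|\mathbf z|^q\le M$, and finite partitions with $\Gamma_N\to0$ as $N\to\infty$. Let $\mu_N$ be the conditional law of $\mathbf z$ given the cell of $\mathbf x$, regarded as a random measure. Along a subsequence, $\mu_N$ converges in distribution, for the quadratic Wasserstein metric, to a random law $\mu$. Almost surely, $\mu$ is blind and has a finite $q$th moment.*

*Proof.* The sets $\{\mu:\int|\mathbf z|^qd\mu\le R\}$ are compact for this metric, and $E\int|\mathbf z|^qd\mu_N\le M$. This gives tightness, and the moment bound passes to the limit.

By (C1), the map $\mu\mapsto\mathrm{cov}_\mu\{z_k,F(t_u\mid\mathbf z)\}$ is continuous. By (2.1), its expected absolute value at $\mu_N$ is at most $\Gamma_N$ once $N\ge u$. Hence it vanishes almost surely at the limit, for all $k$ and $u$. The half-lines with rational endpoints determine a finite signed measure, so $\mu$ is blind. ∎

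*Proof of Theorem 1.* Let $d(\mathbf z,\mathbf z')=\sup_t|F(t\mid\mathbf z)-F(t\mid\mathbf z')|$ and $\Phi(\mu)=\iint d(\mathbf z,\mathbf z')\,d\mu\,d\mu$. The functional $\Phi$ is bounded and continuous. By hypothesis, it vanishes at every blind law with a finite $q$th moment.

Let $\epsilon_N/2$ be the supremum of $E\Phi(\mu_N)$ over all dimensions, models and partitions with $E|\mathbf z|^q\le M$ and $\Gamma_N^2\le6M/N$. Lemma 2 shows that $\epsilon_N\to0$.

For the partition supplied by Lemma 1, the law of $y$ given the cell is within $\epsilon_N/2$ of $F(\cdot\mid\mathbf z)$ in expected supremum distance. By convexity and the triangle inequality, refining the partition at most doubles this distance. By the Dvoretzky–Kiefer–Wolfowitz inequality, using the empirical law in each final cell adds at most $C_Nn^{-1/2}\le C_N\delta_n$. The exceptional event of Lemma 1 adds at most $C_N\delta_n$. Every $C_N$ above is polynomial in $N$ and the number of cells. ∎

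## Appendix B. The reduction and proof of Theorem 2

**Lemma 3.** *Let $(\boldsymbol\eta,O)$ have a fixed law, with $\boldsymbol\eta\in\mathbb R^d$, $E(\boldsymbol\eta\mid O)=0$ and $E|\boldsymbol\eta|^q<\infty$. Let $b=\lfloor m/\log m\rfloor$, let $p_0$ be polynomial in $m$, and let*

$$0<a\le m^{-1/2-3/q}/\log m.$$

*There is a polynomial-time map from the matrix in (PC) to $bm$ observations $(O_i,\mathbf x_i^{(1)},\dots,\mathbf x_i^{(d)})$ with the following property. Up to $o(1)$ in total variation, and conditionally on $S$ under the alternative, the observations are independent copies of $O$ together with*

$$\mathbf x^{(l)}=\boldsymbol\xi^{(l)}\ \text{ under the null},\qquad\mathbf x^{(l)}=a\eta_l\mathbf 1_S+\boldsymbol\xi^{(l)}\ \text{ under the alternative}.$$

*Here the $\boldsymbol\xi^{(l)}$ are independent $N(0,I_{p_0})$ vectors, independent of $(\boldsymbol\eta,O)$.*

*Proof.* Let $\lambda=(\log m)^{-3/4}$ and let $\varphi$ be the standard normal density. Replace each one in the matrix by an $N(\lambda,1)$ draw. Replace each zero by a draw from the density proportional to $\{2\varphi(v)-\varphi(v-\lambda)\}_+$. A fair bit then becomes $N(0,1)$, up to a total variation error of at most

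$$\int\{\varphi(v-\lambda)-2\varphi(v)\}_+dv\le e^{-c/\lambda^2}.$$

Summed over all entries, this is $o(1)$. We may thus treat the result $W$ as standard Gaussian noise, plus $\lambda$ on the planted entries.

Draw independent standard Gaussian matrices $Z_1,\dots,Z_d$ with average $\bar Z$, and set $W_l=W/\sqrt d+Z_l-\bar Z$. The $W_l$ have independent standard Gaussian noise, and mean $\lambda/\sqrt d$ on the planted entries.

Treat each row block separately. Draw $O_1,\dots,O_m$ independently. For each $i$ and each row $v$ of the block, independently draw $\boldsymbol\eta_{iv}$ from the law of $\boldsymbol\eta$ given $O=O_i$. Let $B_l$ be the $m\times m$ matrix of their $l$th coordinates.

Given the $O_i$, the entries of $B_l$ are independent and centred. Symmetrization and (T3) give

$$E\|B_l\|^q\le Cm^{q/2}E\max_{i,v}|\boldsymbol\eta_{iv}|^q\le Cm^{q/2+2}.$$

So, except with probability $Cb/m=o(1)$, we have $\|B_l\|\le m^{1/2+3/q}$ for all $l$ and all blocks. The matrix $A_l=a\sqrt d\,B_l/\lambda$ then has norm at most one for large $m$.

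Restrict $W_l$ to the block and output the rows of

$$A_lW_l+(I-A_lA_l^T)^{1/2}Z_l',$$

where $Z_l'$ is a new standard Gaussian matrix. Given the $O_i$, the $\boldsymbol\eta_{iv}$ and the planted positions, the noise in this output is standard Gaussian. Under the null its mean is zero. Under the alternative, row $i$ has mean $a\eta_{iv^*,l}\mathbf 1_S$, where $v^*$ is the planted row of the block.

The pairs $(\boldsymbol\eta_{iv^*},O_i)$ are independent copies of $(\boldsymbol\eta,O)$. Hence the output can be coupled to the stated law outside the event that a norm bound fails. ∎

*Proof of Theorem 2.* Draw $(\mathbf z,y)$ using the hiding law. Put $\mathbf c=E\mathbf z$, $\boldsymbol\eta=\mathbf z-\mathbf c$ and $O=y$. Apply Lemma 3 with $d=K$, $s_0=m^8$, $p_0=m^{24}$ and the largest allowed $a$.

Set $L=|\mathbf c|+2/a=m^{(q+6)/(2q)+o(1)}$. For large $m$, we have $n\le bm/2$ and $p>Kp_0$. Take as covariates the constant $1$ and the vectors $\mathbf x^{(l)}/2$, padded with zeros.

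Under the alternative, let $\boldsymbol\beta_l$ equal $c_l$ on the constant, $2\cdot\mathbf 1_S/(as_0)$ on the $l$th group of columns, and zero elsewhere. Then $|\boldsymbol\beta_l|_1\le L$, and the index vector is

$$\mathbf z'=\mathbf z+(a\sqrt{s_0})^{-1}N(0,I_K).$$

For a fixed $M$ and large $m$, this covariate law and these coefficients define a model in $\mathcal D_q(L,M)$.

Given $\mathbf z$ and the covariates, our response has law $F(\cdot\mid\mathbf z)$, while that model prescribes $F(\cdot\mid\mathbf z')$. By (C1), the two samples are within $Cbm/(a\sqrt{s_0})=o(1)$ in total variation.

Since the law is hiding, some $t$ has $v=\mathrm{var}\,F(t\mid\mathbf z)>0$. Suppose that a uniformly consistent polynomial-time estimator exists, and fit it on $n$ of the observations. On the others, compute the sample covariance of $\hat F(t\mid\mathbf x)$, clipped to $[0,1]$, with $1\{y\le t\}$.

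Under the alternative, this covariance tends to $v$ in probability. Under the null it tends to zero, because $\mathbf x$ and $y$ are independent. Thresholding at $v/2$ contradicts (PC). ∎

## Appendix C. Proof of Theorem 3(a)

We start from a rotation-invariant law in the plane, which would be blind if there were no errors. We then correct its Fourier transform exactly, while keeping its density positive.

*Step 1: reduction to a Fourier equation.* Let $r$ be the least index with $\pi_{j+1}+\dots+\pi_r>\pi_j$. Then $r\ge j+2$. The three groups $\{j\}$, $\{j+1,\dots,r-1\}$ and $\{r\}$ have total proportions $w_1,w_2,w_3$ satisfying the strict triangle inequalities. So there are pairwise non-parallel unit vectors $\mathbf h_1,\mathbf h_2,\mathbf h_3\in\mathbb R^2$ with $\sum_gw_g\mathbf h_g=0$.

For a large $R$ and a random vector $\boldsymbol\zeta\in\mathbb R^2$, put $z_k=R\,\mathbf h_g^T\boldsymbol\zeta$ for $k$ in group $g$. Put $z_k=0$ for all other $k$. Let $\phi_g=\sum_{k\in g}\pi_k\widehat G_k$, which is smooth with $\phi_g(0)=w_g$. For a function $\psi$ on $\mathbb R^2$, define

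$$\mathcal A_R\psi(t)=\sum_{g=1}^3\phi_g(t/R)\,\nabla\psi(t\mathbf h_g),\qquad t\ge0 .$$

Suppose that the characteristic function $\psi$ of $\boldsymbol\zeta$ satisfies $\mathcal A_R\psi=0$. Taking $t=0$ gives $E\boldsymbol\zeta=0$. It follows that $E(\boldsymbol\zeta e^{\mathrm ity})=0$ for $t\ge0$, and for $t<0$ by conjugation. The law of $\mathbf z$ is then blind.

*Step 2: an approximate solution.* Fix an odd integer $\nu>\max(q,2)$. Choose a radial probability density whose Fourier transform is smooth and supported in the unit disc. Let $\rho$ be its convolution with the bivariate Student density with $\nu$ degrees of freedom. Then

$$\rho(\boldsymbol\zeta)\ge c(1+|\boldsymbol\zeta|)^{-\nu-2}, \tag{C.1}$$

and $\rho$ has all moments of order below $\nu$.

For odd $\nu$, the Student characteristic function is a polynomial in $|\boldsymbol\omega|$ times $e^{-\sqrt\nu|\boldsymbol\omega|}$. Hence $\hat\rho(\boldsymbol\omega)=f(|\boldsymbol\omega|)$, with $f$ smooth on $[0,\infty)$ and zero beyond $1$. Since $\hat\rho$ has $\nu-1$ continuous derivatives, the odd Taylor coefficients of $f$ of order below $\nu$ vanish. We have

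$$\mathcal A_R\hat\rho(t)=f'(t)\sum_g\{\phi_g(t/R)-w_g\}\mathbf h_g .$$

This function and each of its derivatives are $O(1/R)$. Its Taylor coefficients of orders $0$ and $1$ vanish. For $2\le l\le\nu-1$, its coefficient of order $l$ lies in $\mathrm i^{l+1}\mathbb R^2$.

*Step 3: removing the low-order terms.* Consider $P=\sum_{d=3}^{\nu}\mathrm i^dP_d$, where $P_d$ is a real homogeneous polynomial of degree $d$. The Taylor coefficients of $\mathcal A_RP$ of orders $0$ and $1$ vanish, and that of order $l$ lies in $\mathrm i^{l+1}\mathbb R^2$.

Consider the real-linear map from $(P_3,\dots,P_\nu)$ to the coefficients of orders $2,\dots,\nu-1$. As $R\to\infty$, it converges to the direct sum of the maps

$$P_d\mapsto\mathrm i^d\sum_gw_g\nabla P_d(\mathbf h_g).$$

Each of these is onto $\mathrm i^d\mathbb R^2$. Otherwise some $\mathbf e\ne0$ would annihilate its range. Every homogeneous polynomial $Q$ of degree $d-1$ is a derivative $\partial_{\mathbf e}P_d$, so we would have $\sum_gw_gQ(\mathbf h_g)=0$ for all such $Q$. But $d-1\ge2$, so $Q$ can vanish at $\mathbf h_2$ and $\mathbf h_3$ without vanishing at $\mathbf h_1$.

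For large $R$, the map therefore has a uniformly bounded right inverse. Let $\chi$ be a smooth radial cutoff, supported in the unit disc and equal to one near zero. We can choose $P$, with coefficients $O(1/R)$, so that

$$I(t):=\mathcal A_R(\hat\rho+\chi P)(t)$$

is $t^\nu$ times a smooth function on $[0,\infty)$. That function vanishes beyond $1$, and it and its derivatives are $O(1/R)$.

*Step 4: removing the remainder.* For $g=1,2$, let $\mathbf e_g$ be a unit vector orthogonal to $\mathbf h_g$. These two vectors form a basis. For large $R$, $\phi_g(t/R)$ is bounded away from zero on $[0,1]$. So we may write

$$-I(t)=\sum_{g=1}^2\phi_g(t/R)\,u_g(t)\,\mathbf e_g,$$

where the scalar functions $u_g$ have the properties just listed for $I$.

Let $\chi_g$ be smooth away from the origin and homogeneous of degree zero. Take it equal to one near the ray through $\mathbf h_g$. Take its support to be a narrow cone that avoids the other five rays through $\pm\mathbf h_1,\pm\mathbf h_2,\pm\mathbf h_3$. Define

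$$\Lambda_0(\boldsymbol\omega)=\sum_{g=1}^2\chi_g(\boldsymbol\omega)\,(\mathbf e_g^T\boldsymbol\omega)\,u_g(\mathbf h_g^T\boldsymbol\omega),\qquad\Lambda(\boldsymbol\omega)=\Lambda_0(\boldsymbol\omega)+\overline{\Lambda_0(-\boldsymbol\omega)} .$$

For $t\ge0$, we have $\nabla\Lambda(t\mathbf h_g)=u_g(t)\mathbf e_g$ when $g=1,2$, and $\nabla\Lambda(t\mathbf h_3)=0$. Hence $\psi=\hat\rho+\chi P+\Lambda$ solves $\mathcal A_R\psi=0$.

*Step 5: positivity.* The function $\Lambda$ has compact support, and

$$|\partial^\alpha\Lambda(\boldsymbol\omega)|\le CR^{-1}|\boldsymbol\omega|^{\nu+1-|\alpha|},\qquad|\alpha|\le\nu+2.$$

These derivatives are integrable in the plane. Those of order at most $\nu+1$ are bounded, so all of them are weak derivatives across the origin. The inverse Fourier transform of $\chi P+\Lambda$ is therefore bounded in absolute value by $CR^{-1}(1+|\boldsymbol\zeta|)^{-\nu-2}$.

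This transform is real, by Hermitian symmetry. It integrates to zero, because $\chi P+\Lambda$ vanishes at the origin. By (C.1), for large $R$ the function $\psi$ is the characteristic function of a positive density with a finite $q$th moment.

Finally, $E(y^2\mid\mathbf z)$ is a non-constant quadratic in $\boldsymbol\zeta$. So the blind law just constructed is hiding. ∎

## Appendix D. Proofs of Theorems 3(b) and 4(a)

*Proof of Theorem 3(b).* Let $\mu$ be blind, with mean $\mathbf c$. Suppose inductively that $z_1,\dots,z_{j-1}$ are constant. For every $l$, blindness gives

$$\sum_{k\ge j}\pi_k\widehat G_k(t)\,E\{(z_l-c_l)e^{\mathrm itz_k}\}=0,$$

because the terms with $k<j$ vanish.

For $k\ge j$, write $G_k$ as the convolution of $G_j$ with the law of a variable $\xi_k$ independent of $\mathbf z$, where $\xi_j=0$. Divide by $\widehat G_j$ on a dense set, and use continuity and Fourier uniqueness. For every bounded measurable $g$,

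$$\sum_{k\ge j}\pi_kE\{(z_l-c_l)\,g(z_k+\xi_k)\}=0. \tag{D.1}$$

Subtracting $c_j$ from every coordinate preserves (D.1), so assume that $c_j=0$. Taking $l=j$ and $g=\mathrm{sign}$ gives

$$\Big(\pi_j-\sum_{k>j}\pi_k\Big)E|z_j|+\sum_{k>j}\pi_kE\{|z_j|+z_j\,\mathrm{sign}(z_k+\xi_k)\}=0. \tag{D.2}$$

Every term is non-negative and the first coefficient is positive. Hence $z_j=0$, which completes the induction. ∎

The next lemma covers the boundary cases in (3.2).

**Lemma 4.** *Let the errors satisfy (3.1) and let the mixture be ordered. If a blind law has a finite third moment and gives no mass to $\{z_k=z_l\}$ for any $k\ne l$, then it is a point mass.*

*Proof.* Follow the preceding induction, now with $\xi_k\sim N(0,\sigma_k^2-\sigma_j^2)$. Suppose that $P(z_j\ne0)>0$. Every term in (D.2) must vanish. Thus $j<K$ and $\pi_j=\sum_{k>j}\pi_k$. Also, for every $k>j$, we have $\xi_k=0$ and

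$$\mathrm{sign}(z_k)=-\mathrm{sign}(z_j)\quad\text{almost surely on }\{z_j\ne0\}.$$

The last condition in (3.2) then forces $j\le K-2$.

By dominated convergence, (D.1) extends to $g$ of quadratic growth. Take $g(v)=v$ and sum over $l\ge j$ with weights $\pi_l$. This shows that $\sum_{k\ge j}\pi_kz_k$ has variance zero.

The weights $w_k=\pi_k/\pi_j$, $k>j$, sum to one. Hence $\bar z=\sum_{k>j}w_kz_k$ equals $c_0-z_j$ for a constant $c_0$. Let $Q(v)=v(v-c_0)$, so that $Q(\bar z)=Q(z_j)$. Taking $l=j$ and $g(v)=\mathrm{sign}(v)Q(v)$ in (D.1) gives

$$0=E\Big[|z_j|\Big\{Q(z_j)-\sum_{k>j}w_kQ(z_k)\Big\}\Big]=-E\Big[|z_j|\sum_{k>j}w_k(z_k-\bar z)^2\Big].$$

At least two indices exceed $j$, and the corresponding coordinates are almost surely distinct. The right side is therefore negative, a contradiction. ∎

Let $\theta^*=(\pi_k\widehat G_k(t),\boldsymbol\beta_k)_{k\le K}$ and $R(\theta)=E\ell(\theta)$. Since $m_{\theta^*}(\mathbf x)=E(e^{\mathrm ity}\mid\mathbf x)$,

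$$R(\theta)-R(\theta^*)=E|m_\theta-m_{\theta^*}|^2 .$$

**Lemma 5.** *The following hold uniformly over $s$, $p$ and $\mathcal S(s,\kappa)$.*

*(i) For each $r>0$ there is a $\delta>0$ such that, if $|a_k|\le2$, $|\mathbf b_k|\le2\kappa$ and $R(\theta)-R(\theta^*)\le\delta$, then $|\theta-\theta^*|\le r$ after relabelling.*

*(ii) For some $r_0>0$, the Hessian of $R$ has its eigenvalues in $[c,C]$ whenever $|\theta-\theta^*|\le r_0$.*

*Proof.* Statement (i) involves only the projection of $\mathbf x$ onto the span of $2K$ vectors. In each dimension up to $2K$, the laws satisfying (C2) form a weakly compact set. All of them have densities, and their moments are uniformly integrable.

If (i) failed, passing to a limit would give $m_\theta=m_{\theta^*}$ on a set of positive Lebesgue measure, with $\theta$ not a relabelling of $\theta^*$. By analyticity, the equality would hold everywhere. This is impossible, because distinct exponentials are linearly independent, the $\boldsymbol\beta_k$ are distinct and the $a_k^*$ are non-zero.

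The Hessian at $\theta^*$ in a unit direction $(\dot a_k,\dot{\mathbf b}_k)_k$ equals

$$2E\Big|\sum_k(\dot a_k+\mathrm it\,a_k^*\,\dot{\mathbf b}_k^T\mathbf x)\,e^{\mathrm it\boldsymbol\beta_k^T\mathbf x}\Big|^2 .$$

The same compactness argument bounds this below, because distinct exponentials are also linearly independent over the polynomials. By (C2), the second and third derivatives of $R$ have bounded operator norms near $\theta^*$. This gives (ii). ∎

*Proof of Theorem 4(a).* All statements below are uniform over $\mathcal S(s,\kappa)$. After a constant rescaling, this class lies in $\mathcal D_8(C\sqrt s,M)$ for some $M$, and $\delta_n\to0$.

*Step 1.* Conditions (C2) and (C3) give $P(|z_k-z_l|<u)\le2\kappa^2u$. By lower semicontinuity, any limit $\mu$ in Lemma 2 satisfies $E\mu(|z_k-z_l|<u)\le2\kappa^2u$. So $\mu$ almost surely gives no mass to ties, and Lemma 4 shows that it is a point mass.

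The trace of the covariance of $\mu_N$ is continuous in $\mu_N$ and uniformly integrable. Lemmas 1 and 2 therefore show that, for any $\epsilon>0$, a large fixed $N$ gives

$$E|\mathbf z-E(\mathbf z\mid\mathcal P_{N^2})|^2\le\epsilon^2$$

with probability tending to one. Here we used that refining a partition does not increase the left side.

*Step 2.* For each $k$, clipping and rounding $E(z_k\mid\mathcal P_{N^2})$ gives a listed $f$ with $E|f-z_k|\le C\epsilon$. By (T1), its fit $\hat{\mathbf w}$ satisfies $E|(\hat{\mathbf w}-\boldsymbol\beta_k)^T\mathbf x|\le C\epsilon+o_p(1)$.

The density bound gives $E|\mathbf w^T\mathbf x|\ge c|\mathbf w|$ for all $\mathbf w$. Keeping the $s$ largest entries at most doubles the distance to $\boldsymbol\beta_k$. So the list contains a vector within $C\epsilon+o_p(1)$ of each $\boldsymbol\beta_k$, where $C$ does not depend on $\epsilon$ or $N$.

*Step 3.* Some candidate $\theta$ now has excess risk at most $C\epsilon^2+o_p(1)$. The losses and the number of candidates are bounded, so the same bound holds for $\theta^{(0)}$. For small $\epsilon$, Lemma 5(i) gives $|\theta^{(0)}-\theta^*|\le r_0$ with probability tending to one.

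*Step 4.* Let $s_*=Ks$. Define

$$D_n=\sup|\mathbf v^T\{\nabla R_n(\theta)-\nabla R(\theta)\}|.$$

The supremum is over $|\theta-\theta^*|\le r_0$ and $|\mathbf v|\le1$, each with at most $s'+s_*$ non-zero regression entries.

On this set, $\ell$ is a function of $(a_k,\mathbf b_k^T\mathbf x)_k$ with bounded first and second derivatives. The increments of $\mathbf v^T\nabla\ell(\theta)$ are thus dominated by products of at most two sub-Gaussian variables. So (T2) applies with $D=Cs\log p$, and

$$D_n=O_p\{(s\log p/n)^{1/2}\}.$$

Let $\mathbf u=\theta^{(r)}-\tau\nabla R_n(\theta^{(r)})$. Let $I$ consist of the coordinates kept by $\mathcal T$ and the support of $\theta^*$. At most $s_*$ coordinates of $I$ are discarded. Each is no larger in magnitude than any of at least $s'-s_*$ kept coordinates on which $\theta^*$ vanishes. Hence

$$|\mathcal T\mathbf u-\theta^*|\le\Big\{1+\Big(\frac{s_*}{s'-s_*}\Big)^{1/2}\Big\}\,|(\mathbf u-\theta^*)_I| .$$

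If $|\theta^{(r)}-\theta^*|\le r_0$ and $\tau$ is a small constant, Lemma 5(ii) gives

$$|(\mathbf u-\theta^*)_I|\le(1-c)|\theta^{(r)}-\theta^*|+\tau D_n.$$

Taking $s'/s$ large, we obtain

$$|\theta^{(r+1)}-\theta^*|\le(1-c/2)|\theta^{(r)}-\theta^*|+2\tau D_n .$$

With probability tending to one, the iterates therefore stay within $r_0$ of $\theta^*$. After $C\log n$ steps their error is at most $CD_n+1/n$. The claims about $\hat J$ follow because $|\hat J|\le s'$ and the estimates vanish outside $\hat J$. ∎

## Appendix E. Proof of Theorem 4(b)

*Step 1: a balanced configuration.* We find a set $\mathcal C$ of at least two components, a number $v$, and distinct non-zero vectors $\mathbf h_k\in\mathbb R^2$ such that

$$\sum_{k\in\mathcal C}\pi_k\mathbf h_k=0,\qquad|\mathbf h_k|^2+\sigma_k^2=v\quad(k\in\mathcal C). \tag{E.1}$$

Label the components by decreasing proportion, breaking ties by increasing variance. One of the three conditions in (3.2) fails.

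- Suppose that $\pi_j<\sum_{k>j}\pi_k$. Take $\mathcal C=\{j,\dots,K\}$. For large $v$, each length $\pi_k(v-\sigma_k^2)^{1/2}$ is less than the sum of the others. These lengths are then the sides of a convex polygon inscribed in a circle. Let the $\pi_k\mathbf h_k$ be its directed edges, which have distinct directions.
- Suppose that $\sigma_k>\sigma_l$ for some $k<l$. Then $\pi_k>\pi_l$. Take $\mathcal C=\{k,l\}$ and $v=(\pi_k^2\sigma_k^2-\pi_l^2\sigma_l^2)/(\pi_k^2-\pi_l^2)$, which exceeds $\sigma_k^2$. Let $\mathbf h_k$ and $\mathbf h_l$ point in opposite directions.
- Suppose that the last two components have the same proportion and variance. Take these two, any $v>\sigma_K^2$, and $\mathbf h_{K-1}=-\mathbf h_K$.

*Step 2: a low-dimensional model.* Let $\mathbf u\sim N(0,I_2)$, $\mathbf w\sim N(0,I_K)$, $\zeta\sim G$, $\xi\sim N(0,1)$ and a label $Z$ with law $(\pi_k)$ be independent. Put

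$$y=\zeta+\sigma_Z\xi+\begin{cases}\mathbf h_Z^T\mathbf u,&Z\in\mathcal C,\\ w_Z,&Z\notin\mathcal C.\end{cases}$$

By (E.1), the law of $(\zeta,\mathbf w,y)$ given $Z=k$ is the same for all $k\in\mathcal C$.

Given $(Z,\zeta,\mathbf w,y)$, the vector $\mathbf u$ is Gaussian. For $Z\in\mathcal C$, its mean is $\mathbf h_Z(y-\zeta)/v$ and its covariance is $I-\mathbf h_Z\mathbf h_Z^T/v$. Otherwise it is standard normal. It follows from (E.1) that $E(\mathbf u\mid\mathbf w,y)=0$.

All these conditional covariances are at least $\delta^2I$, where $\delta^2=\min_{k\in\mathcal C}\sigma_k^2/v<1$. So we may write

$$\mathbf u=\boldsymbol\eta+\delta\boldsymbol\xi',$$

with $\boldsymbol\xi'\sim N(0,I_2)$ independent of $(\boldsymbol\eta,\mathbf w,y)$, and $E(\boldsymbol\eta\mid\mathbf w,y)=0$.

*Step 3: embedding.* Apply Lemma 3 with $O=(\mathbf w,y)$, $d=2$ and

$$s_0=\lfloor(s-K)/2\rfloor,\qquad p_0=\lfloor p/3\rfloor,\qquad m=\lfloor s^{1-\epsilon/3}\rfloor,\qquad a=(\delta\sqrt{s_0})^{-1}.$$

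The vector $\boldsymbol\eta$ has all moments, so the condition on $a$ holds if we take $q$ large. Use as covariates $\mathbf x^{(1)}$, $\mathbf x^{(2)}$, $\mathbf w$ and independent standard normal padding.

Let $\mathbf e=\mathbf 1_S/\sqrt{s_0}$. Under the alternative, $(\delta\mathbf e^T\mathbf x^{(1)},\delta\mathbf e^T\mathbf x^{(2)},\mathbf w,y)$ has the law of $(\mathbf u,\mathbf w,y)$. The remaining directions of the covariates are independent noise. Thus the data follow (2.2), with

$$\boldsymbol\beta_k=\delta(h_{k1}\mathbf e,\ h_{k2}\mathbf e,\ 0)\quad(k\in\mathcal C),$$

and with $\boldsymbol\beta_k$ selecting $w_k$ for the other $k$. The covariates are Gaussian with covariance between $I$ and $\delta^{-2}I$. So the model lies in $\mathcal S(s,\kappa)$ for a $\kappa$ not depending on $s$ or $\epsilon$.

*Step 4: the test.* Fix $k\in\mathcal C$ and $l$ with $h_{kl}\ne0$, and put $c=\delta^2h_{kl}^2/2$. Suppose that a procedure as in the theorem exists. For large $s$ we have $2n\le bm$. Run the procedure on $n$ observations.

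Let $\hat{\mathbf e}$ be the normalized indicator of the part of $\hat J$ in the $l$th group of columns. Accept the null if this part is empty. When the procedure succeeds, $\hat J$ contains more than half of $S$ in that group, so $(\hat{\mathbf e}^T\mathbf e)^2\ge s_0/(4n)$.

The variance of $\hat{\mathbf e}^T\mathbf x^{(l)}$ is then

$$1+(\delta^{-2}-1)(\hat{\mathbf e}^T\mathbf e)^2\ge1+c's^{\epsilon-1}.$$

Under the null, it equals one. Another $n$ observations estimate it with relative error $O_p(s^{\epsilon/2-1})$. Thresholding the estimate at $1+s^{3\epsilon/4-1}$ contradicts (PC).

Finally, a consistent estimator would yield such a set $\hat J$ by keeping the $s$ largest entries of each estimated vector. ∎

## References

Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

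Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.

Cook, R.D. and Weisberg, S. (1991). Comment on "Sliced inverse regression for dimension reduction". *J. Amer. Statist. Assoc.*, **86**, 328–332.

Damian, A., Lee, J.D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.*, **20**, no. 53.

Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A. and Sorrell, J. (2023). Multicalibration as boosting for regression. *International Conference on Machine Learning*.

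Gopalan, P., Kalai, A.T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. *Innovations in Theoretical Computer Science*.

Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems*.

Kalai, A. (2004). Learning monotonic linear functions. *Conference on Learning Theory*.

Khalili, A., Chen, J. and Lin, S. (2011). Feature selection in finite mixture of sparse normal linear models in high-dimensional feature space. *Biostatistics*, **12**, 156–172.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, **86**, 316–327.

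Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*, **43**, 1089–1116.

Städler, N., Bühlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *Test*, **19**, 209–256.

Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B. and Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, N., Zhang, X. and Mai, Q. (2023). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405.

Zhang, J. (2017). Screening and clustering of sparse regressions with finite non-Gaussian mixtures. *Biometrics*, **73**, 540–550.

Zhang, L., Ma, R., Cai, T.T. and Li, H. (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.

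Zilber, P. and Nadler, B. (2023). Imbalanced mixed linear regression. *Advances in Neural Information Processing Systems*.
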